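# Exact Coverage Limits for Clipped Conformal Inference under Misspecified Covariate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction can be corrected for covariate shift by reweighting, but the weights are learned from a class that rarely contains the true density ratio. For weights clipped at level $B$, Wang and Goel (2026) bound the resulting undercoverage by $2\sqrt{2\Delta_R}$, where $\Delta_R$ is the least-squares misspecification of the class. Their dataset-conditional bound needs $\Delta_R<1/32$, and they leave open whether such a restriction can be removed.

We determine the minimax undercoverage exactly, for every miscoverage level $\alpha$, every $B$ and every $\Delta_R$. The optimum is taken over threshold rules that overcover by at most the clipping bias when the class is correct. For $\alpha\le 1/2$, and until coverage reaches zero, it has order
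$$\min\{\sqrt{\Delta_R},\,(\alpha\Delta_R)^{1/3}\}+\sqrt{\Delta_R/B}.$$
The lower bound holds at every sample size. The algorithm of Wang and Goel can lose all coverage at $\Delta_R=2$, whereas a recalibrated version attains the optimum with no increase in the order of the sample complexity. We also show that multicalibrated clipped weights are optimal, up to an arbitrarily fine rounding, for all measures of misspecification at once.

## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns a nonconformity score $s$ into prediction sets $\{y:s(x,y)\le\tau\}$ that contain the label with probability $1-\alpha$. Under covariate shift, the labeled data come from a source distribution $P$, and coverage is wanted under a target distribution $Q$. Weighted conformal prediction (Tibshirani et al., 2019) handles this using the density ratio $w^*=dQ/dP$.

When $w^*$ is unknown and possibly unbounded, Wang and Goel (2026) fit it by clipped least-squares importance fitting (CLISF) over a class $\mathcal W$. They then inflate the coverage level by an estimate of the clipping bias $\Delta_B$. The combined method is clipped weighted conformal prediction (CWCP). Their Theorem 4.4 places its dataset-conditional coverage in
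$$\Big[\,1-\alpha-2\sqrt{2\Delta_R},\ \ 1-\alpha+2\Delta_B+2\sqrt{2\Delta_R}+12\epsilon\,\Big],\tag{1}$$
provided $\Delta_B\le1/2$ and $\sqrt{2\Delta_R}+\epsilon\le 1/4$.

The misspecification $\Delta_R$ is the only source of undercoverage in (1), and more data do not reduce it. Wang and Goel note that they do not know how to remove the restriction $\Delta_R=O(1)$ from their proof. The following example shows that the obstacle lies in the algorithm.

**Example 1.1.** Let $P_X$ be uniform on $[0,1]$, let $s(x,y)=x$, and let $B\ge2$. Let $\mathcal W$ contain only $2\cdot\mathbf 1[x\le1/2]$. For $\theta\in[0,1]$, let $w^*$ equal $2(1-\theta)$ on $[0,1/2]$ and $2\theta$ elsewhere. Then $\Delta_B=0$ and $\Delta_R=2\theta^2$. As the sample sizes grow and $\epsilon\to0$, the CWCP threshold tends to $(1-\alpha)/2$, so its coverage tends to $(1-\alpha)(1-\theta)$.

CWCP thus loses all coverage at $\Delta_R=2$, however small $\alpha$ is and however large $B$ is. This particular failure can be detected, because target points appear where the weight is zero. Other failures cannot be detected. This leads to our question: *how much coverage must every procedure lose when the density ratio class is misspecified?*

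The answer rests on one principle. If the weights are *calibrated*, then whatever coverage they lose can be reproduced against any other procedure, on an instance that is no more misspecified. Our contributions are as follows.

**The exact minimax undercoverage.** We give an explicit curve $U_{\alpha,B}$. Every threshold rule that overcovers by at most $\Delta_B$ on well-specified instances must undercover by $U_{\alpha,B}(\Delta_R)$ on some instance (Theorem 4.5). This holds for a one-element class, a known source marginal and arbitrarily large samples. A version of the bound applies to all set-valued predictors whose sets are within a constant factor of the size of threshold sets (Proposition 4.6).

**A matching algorithm.** Recalibrating the output of CLISF gives coverage in
$$\Big[\,1-\alpha-U_{\alpha,B}(\Delta_R),\ \ 1-\alpha+\Delta_B+\sqrt{\Delta_R/2}+6\epsilon\,\Big]$$
with no restriction on $\Delta_R$ or $\Delta_B$ and no knowledge of either (Theorem 4.2). The lower end stays positive until $\Delta_R$ is of order $\min(B,1/\alpha)$.

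**Optimality for all measures of misspecification.** Consider any coverage guarantee that depends on the joint law of a candidate ratio and the true ratio. If a rule as above achieves it for two-element classes, then one fixed algorithm achieves it, up to rounding, for all classes of bounded Rademacher complexity (Theorem 4.7). Under $\chi^2$ misspecification, not knowing which of two candidates is the good one costs a polynomial factor in undercoverage. Under KL misspecification it costs nothing (Proposition 4.8).

### 1.1 Related Work

**Conformal prediction with estimated weights.** Lei and Candès (2021) bound undercoverage by the $L_1$ error of the weights, and Pournaderi (2026) gives a dataset-conditional counterpart. Passing from $\Delta_R$ to the $L_1$ error, as Wang and Goel (2026) do, yields a bound of order $\sqrt{\Delta_R}$ for all $\alpha$ and $B$. Pournaderi (2026) and Isaev et al. (2026) prove lower bounds for a known ratio, which vanish as the sample grows. We know of no earlier lower bound in terms of $\Delta_R$.

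**Robust conformal prediction.** Cauchois et al. (2024) compute worst-case coverage over an $f$-divergence ball with a given center. Here the center is an unknown member of a class, which can change the answer.

**Calibrated importance weights.** Calibrating weights is an established technique; see van der Laan et al. (2025). Gopalan, Reingold, et al. (2022) extended multicalibration (Hébert-Johnson et al., 2018) to importance weights. Our second algorithm adapts the squared-loss boosting of Globus-Harris et al. (2023). Kim et al. (2022) use multicalibrated outcome predictors to compete with propensity weighting, up to a misspecification term.

Theorem 4.7 is in the spirit of omniprediction (Gopalan, Kalai, et al., 2022) and of the indistinguishability view of multicalibration (Casacuberta et al., 2024). Our hiding construction is a birthday argument of the kind used by Ben-David and Urner (2012). What we add is the exact coverage curve and the optimality of calibrated clipped weights against all competing procedures.

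## 2 Preliminaries

**Clipping and misspecification.** Write $Z=w^*(X)$ and $S=s(X,Y)$. Unmarked expectations are under $P$. The target coverage of a threshold $t$ is
$$\operatorname{cov}(t)=\mathbb E\big[Z\,\mathbf 1[S\le t]\big].$$
Fix $B\ge1$. Write $z_B=\min(z,B)$, $\mathcal W_B=\{w_B:w\in\mathcal W\}$ and $\Delta_B=\mathbb E(Z-B)^+$.

The least-squares risk of Kanamori et al. (2009) is $R(w)=\mathbb E_P[w^2/2]-\mathbb E_Q[w]$. CLISF minimizes its empirical version $\widehat R$ over $\mathcal W_B$. The misspecification is
$$\Delta_R=\inf_{w\in\mathcal W_B}R(w)-R(w^*_B)=\inf_{w\in\mathcal W_B}\mathbb E\,\ell(w(X),Z),$$
where, for $x\in[0,B]$ and $z\ge0$,
$$\ell(x,z)=\tfrac12(z-x)^2-\tfrac12\big((z-B)^+\big)^2=\tfrac12(z_B-x)^2+(B-x)(z-B)^+.\tag{2}$$
The loss $\ell$ is nonnegative and convex in each argument.

**Binnings.** A *binning* is a finite-valued random variable $J$ computed from $X$ and independent noise. For a binning, define
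$$\bar w_J=\mathbb E[Z\mid J],\qquad v_J=\min(\bar w_J,B),\qquad r_J=\mathbb E\,\ell(v_J,Z),\qquad G_J(t)=\mathbb E\big[v_J\mathbf 1[S\le t]\big].$$
We call $v_J$ the *calibrated weight* and $G_J$ the *nominal coverage*. On bins of probability zero, set $\bar w_J=v_J=0$.

The difference $\ell(x,z)-\ell(x',z)$ is affine in $z$, and $\ell(v_J,\bar w_J)=0$. Hence every $[0,B]$-valued function $f_J$ of $J$ satisfies
$$\mathbb E\,\ell(f_J,Z)-r_J=\mathbb E\,\ell(f_J,\bar w_J)\ge\tfrac12\mathbb E(f_J-v_J)^2.\tag{3}$$
This is Lemma 3.3 of Wang and Goel (2026) applied to the bins.

### 2.1 Problem Statement

An *instance* consists of distributions $Q\ll P$ related by covariate shift, a score $s$ with a continuous distribution under $P$, and a class $\mathcal W$ of nonnegative functions. It is *well specified* if $w^*_B\in\mathcal W_B$. Throughout, $\alpha,\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. We assume that suprema are measurable and that empirical minimizers exist.

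A *procedure* is given $s$ and $\mathcal W$. It fixes finite sample sizes, draws labeled examples from $P$ and unlabeled examples from $P_X$ and $Q_X$, and outputs a possibly randomized threshold $\tau$. In our lower bounds the procedure is also given $P_X$.

The threshold $\tau=\infty$ never undercovers, so some limit on overcoverage is needed. We impose one only on small, well-specified classes.

**Definition 2.1.** A procedure is *$(\epsilon,\delta)$-tight* if, on every well-specified instance with $|\mathcal W|\le2$,
$$\Pr\big[\operatorname{cov}(\tau)<1-\alpha+\Delta_B+\epsilon\big]\ge1-\delta.$$
It is *weakly $(\epsilon,\delta)$-tight* if this is required only when $w^*\le B$ as well.

By (1), CWCP is weakly tight. The procedures constructed below are tight.

## 3 Recalibrated Importance Fitting

This section learns weights that are close to the calibrated weight of a low-risk binning. We use the complexity assumption of Wang and Goel. The Rademacher complexity of a class $\mathcal F$ on $n$ points is $\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(X_i)$, with independent uniform signs $\sigma_i$.

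**Assumption 3.1.** There are known constants $C_B$ and $\tilde C_B$ such that, for all $n$, the Rademacher complexity of $\mathcal W_B$ is at most $C_B/\sqrt n$ under $P_X$ and at most $\tilde C_B/\sqrt n$ under $Q_X$.

Let $K=\lceil6B/\epsilon\rceil$, $h=B/K\le\epsilon/6$ and $\mathbb G=\{0,h,\dots,B\}$. The first algorithm keeps the level sets of the CLISF output and re-estimates its values.

> **Algorithm 1 (Recalibrated CLISF).**
> 1. Let $\hat w$ minimize $\widehat R$ over $\mathcal W_B$.
> 2. Let $J(x)=h\lceil\hat w(x)/h\rceil$.
> 3. On fresh samples from $P_X$ and $Q_X$, compute the frequencies $\hat p_j$ and $\hat q_j$ of each bin $j\in\mathbb G$.
> 4. Return $\hat v(x)=\min(\hat q_{J(x)}/\hat p_{J(x)},B)$, with value $B$ if $\hat p_{J(x)}=0$.

**Theorem 3.2 (Recalibration).** Under Assumption 3.1, run Algorithm 1 with
$$O\!\left(\frac{B^2C_B^2+B^4\log(1/\delta)}{\epsilon^4}\right)\quad\text{and}\quad O\!\left(\frac{\tilde C_B^2+B^2\log(1/\delta)}{\epsilon^4}\right)$$
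unlabeled examples from $P_X$ and $Q_X$ respectively. With probability at least $1-\delta$,
$$\mathbb E|\hat v(X)-v_J|\le\epsilon\qquad\text{and}\qquad\sqrt{r_J}\le\sqrt{\Delta_R}+\epsilon/3.\tag{4}$$

These sample sizes are those of Corollary 4.5 of Wang and Goel.

### 3.1 Calibrating Against the Whole Class

Different measures of misspecification may favor different members of $\mathcal W_B$. To handle all of them, we calibrate jointly with every member.

For $x\in[0,B]$, let $[x]$ be the unbiased random rounding of $x$ to a neighboring grid point. Thus $[x]=j$ with probability $\Lambda_j(x)=(1-|x-j|/h)^+$. Distinct roundings use independent noise. For $v:\mathcal X\to[0,B]$, define
$$\mathcal F(v)=\Big\{x\mapsto\sum_{i,j\in\mathbb G}g_{ij}\Lambda_i(v(x))\Lambda_j(w(x))\ :\ w\in\mathcal W_B,\ g_{ij}\in[0,B]\Big\}.$$
Taking $g_{ij}=i$ shows that $v\in\mathcal F(v)$.

> **Algorithm 2 (Multicalibrated CLISF).** Set $\eta=\epsilon^2/20$ and $\hat v=0$. Repeat the following at most $\lfloor B/\eta\rfloor+1$ times, then return $\hat v$.
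> 1. On fresh samples, let $f$ minimize $\widehat R$ over $\mathcal F(\hat v)$.
> 2. If $\widehat R(f)>\widehat R(\hat v)-3\eta$, stop. Otherwise set $\hat v\gets f$.

**Theorem 3.3 (Multicalibration).** Under Assumption 3.1, run Algorithm 2 with $\operatorname{poly}(B,C_B,\tilde C_B,1/\epsilon,\log(1/\delta))$ unlabeled examples. With probability at least $1-\delta$, for every $w\in\mathcal W_B$, the binning $J=([\hat v(X)],[w(X)])$ satisfies
$$\mathbb E|\hat v(X)-v_J|\le\epsilon.$$
On the same event, one of these binnings satisfies (4).

## 4 Conformal Prediction with Misspecified Weights

Given $\hat v$ and $m$ fresh labeled source examples, we use the threshold
$$\hat\tau=\inf\Big\{t:\frac1m\sum_{i=1}^m\hat v(X_i)\mathbf 1[S_i\le t]\ge1-\alpha+3\epsilon\Big\},\qquad\inf\emptyset=\infty.\tag{5}$$
The weights are not normalized. Mass removed by clipping therefore counts as uncovered, and no separate bias estimate is needed.

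### 4.1 Warmup: Two Ways to Lose Coverage

Once the weights are calibrated, coverage can be lost only through target mass that moves *within* a bin, from covered to uncovered points. Two kinds of bins matter. This subsection motivates the definitions, and the proofs do not rely on it.

**A light bin.** Take a bin of source mass $1-p$ whose weight is well below $B$, and suppose a fraction $\beta$ of it is uncovered. Moving target mass $c$ onto that fraction has squared-loss cost $c^2/(2\beta(1-\beta)(1-p))$, which is smallest at $\beta=1/2$.

However, the covered part must hold nominal mass at least $c$, while the uncovered part may hold only as much as the miscoverage budget $a$. This forces $\beta/(1-\beta)\le a/c$. The least cost is then $\gamma(a,c)/(1-p)$, where
$$\gamma(a,c)=\begin{cases}2c^2,&c\le a,\\[2pt] \dfrac{c(a+c)^2}{2a},&c>a.\end{cases}$$

**A clipped bin.** Take a bin of source mass $p$ and weight $B$. By (2), mass can be placed on a tiny uncovered subset at no cost. Only its removal from the rest of the bin is charged, so moving mass $d$ costs $d^2/(2p)$.

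Combining one bin of each kind suggests the following definition. For $u\in[0,1-\alpha]$, let
$$\Gamma_{\alpha,B}(u)=\min_{0\le c\le u}\left\{\frac{\gamma(\alpha,c)}{1-p_c}+\frac{(u-c)^2}{2p_c}\right\},\qquad p_c=\frac{1-\alpha-c}{B},\tag{6}$$
and for $\rho\ge0$, let
$$U_{\alpha,B}(\rho)=\max\{u\in[0,1-\alpha]:\Gamma_{\alpha,B}(u)\le\rho\}.$$
We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. The objective in (6) is continuous on $0\le c\le u\le1-\alpha$, so both extrema are attained.

### 4.2 Dataset-Conditional Coverage Guarantees

The main inequality says that no configuration of bins loses coverage more cheaply than these two.

**Lemma 4.1 (Risk-to-coverage inequality).** Let $J$ be a binning, $t\in\mathbb R\cup\{\infty\}$ and $\rho\ge0$.

1. We have $\operatorname{cov}(t)\le G_J(t)+\Delta_B+\sqrt{r_J/2}$.
2. If $G_J(t)\ge1-\alpha+\epsilon$ and $\sqrt{r_J}\le\sqrt\rho+\epsilon/3$, then $\operatorname{cov}(t)\ge1-\alpha-U_{\alpha,B}(\rho)$.

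**Theorem 4.2 (Calibrated weights attain the curve).** Obtain $\hat v$ as in Theorem 3.2 or Theorem 3.3, and compute (5) from $m=O(B\log(1/\delta)/\epsilon^2)$ labeled examples. With probability at least $1-2\delta$,
$$1-\alpha-U_{\alpha,B}(\Delta_R)\ \le\ \operatorname{cov}(\hat\tau)\ <\ 1-\alpha+\Delta_B+\sqrt{\Delta_R/2}+6\epsilon.$$

Classes with at most two elements satisfy Assumption 3.1 with constants $B$. Both procedures are therefore $(6\epsilon,2\delta)$-tight.

**Proposition 4.3 (Shape of the curve).** Let $c_\alpha(\rho)$ solve $\gamma(\alpha,c)=\rho$. Then
$$\min\Big\{1-\alpha,\ \max\big(c_\alpha(\rho),\sqrt{2(1-\alpha)\rho/B}\big)\Big\}\le U_{\alpha,B}(\rho)\le c_\alpha(\rho)+\sqrt{2\rho/B},$$
and
$$\min\{\sqrt{\rho/2},(\alpha\rho/2)^{1/3}\}\le c_\alpha(\rho)\le\min\{\sqrt{\rho/2},(2\alpha\rho)^{1/3}\}.$$

As $B\to\infty$, the miscoverage $\mu=\alpha+U_{\alpha,B}(\Delta_R)$ takes a simple form. If $\Delta_R\le2\alpha^2$, it is $\alpha+\sqrt{\Delta_R/2}$. Otherwise it is the positive root of
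$$\mu^2(\mu-\alpha)=2\alpha\Delta_R.$$
In both cases it is capped at $1$. For $\alpha\le1/2$, the proposition also shows that the guarantee first becomes trivial at $\Delta_R=\Theta(\min(B,1/\alpha))$.

### 4.3 Matching Lower Bounds

Call a triple of random variables $(J,Z,S)$ *admissible* if $J$ is finite-valued, $Z\ge0$, $\mathbb EZ=1$, and $S$ has a continuous distribution. The quantities $\bar w_J$, $v_J$, $r_J$, $G_J$ and $\operatorname{cov}$ depend only on the law of the triple. The next lemma forces any tight procedure to choose a threshold no larger than the one the calibrated weights would choose.

**Lemma 4.4 (Simulation).** Let $(J,Z,S)$ be admissible, let $f_J\in[0,B]$ be a function of $J$, and suppose $G_J(t)\ge1-\alpha+\epsilon$ for some $t\in\mathbb R$. For every $(\epsilon,\delta)$-tight procedure there is an instance such that:

1. $J$ is a coordinate of $X$, and $\mathcal W=\{v_J,f_J\}$;
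2. $(J,w^*(X),s(X,Y))$ has the given law under $P$;
3. the procedure outputs $\tau<t$ with probability greater than $1-2\delta$.

If $\bar w_J\le B$, the same holds for weakly $(\epsilon,\delta)$-tight procedures.

Applying the lemma to the two bins of Section 4.1 gives the converse to Theorem 4.2.

**Theorem 4.5 (The curve is optimal).** Let $\rho>0$ and $\epsilon<\alpha$. For every $(\epsilon,\delta)$-tight procedure there is an instance with $|\mathcal W|=1$ and $\Delta_R\le\rho$ on which, with probability at least $1-2\delta$,
$$1-\operatorname{cov}(\tau)\ \ge\ \Big(1-\frac\epsilon\alpha\Big)\big(\alpha+U_{\alpha,B}(\rho)\big).$$
If $B>1$, the same holds for weakly $(\epsilon,\delta)$-tight procedures, on an instance with $\Delta_R\le\big(1+\frac{\alpha}{B-1}\big)\rho$.

Letting $\epsilon\to0$ in Theorems 4.2 and 4.5 identifies $U_{\alpha,B}$ as the exact minimax undercoverage of tight procedures. Allowing overcoverage $2\Delta_B$, or any other multiple of $\Delta_B$, changes the tolerable misspecification by a factor of at most $1+\alpha/(B-1)$.

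One might try to escape the bound by letting the threshold depend on $x$. The next result shows that any escape makes the sets larger by an unbounded factor on well-specified instances. Take $\mathcal Y=[0,\infty)$ and $s(x,y)=y$, and let $\operatorname{size}(C)$ be the $Q_X$-average Lebesgue measure of $C(x)$.

**Proposition 4.6 (Arbitrary prediction sets).** Let $B>1$, $\rho>0$, $\epsilon<\alpha$ and $L\ge1$. Consider a procedure that outputs an arbitrary measurable set-valued predictor $\widehat C$. Suppose that whenever $\mathcal W=\{w^*\}$ and $w^*\le B$, with probability at least $1-\delta$, $\operatorname{size}(\widehat C)$ is at most $L$ times the size of the smallest threshold set with coverage $1-\alpha+\epsilon$. Then on some instance with $\Delta_R\le(1+\frac\alpha{B-1})\rho$, its expected coverage is at most
$$1-\alpha-U_{\alpha,B}(\rho)+L\epsilon/\alpha+2\delta.$$

### 4.4 All Measures of Misspecification

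Lemma 4.4 preserves the entire joint law of a candidate ratio and the true ratio. It therefore applies well beyond $\Delta_R$.

A *guarantee* is any real-valued function $\Phi$ of a probability law on $[0,B]\times[0,\infty)$. Call $\Phi$ *$\epsilon$-attainable* if some $(\epsilon,1/4)$-tight procedure satisfies
$$\Pr\big[\operatorname{cov}(\tau)\ge\Phi(\operatorname{Law}(w(X),Z))\big]\ge1/2$$
for every instance with $|\mathcal W|\le2$ and every $w\in\mathcal W_B$. Bounds in terms of $L_p$ distances, Bregman divergences and $f$-divergences all have this form. The procedure may be tailored to $\Phi$, may know $P_X$, and may use any finite amount of data.

**Theorem 4.7 (Universal optimality).** Use Algorithm 2 in Theorem 4.2. With probability at least $1-2\delta$,
$$\operatorname{cov}(\hat\tau)\ge\Phi\big(\operatorname{Law}([w(X)],Z)\big)$$
simultaneously for all $\epsilon$-attainable $\Phi$ and all $w\in\mathcal W_B$.

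There are only two losses relative to the tailored procedure. The candidate is rounded by at most $\epsilon/6$, and the tightness parameter is $6\epsilon$ in place of $\epsilon$.

We work out two cases. Write $\operatorname{kl}$ for the binary relative entropy, and $Q_w$ for the distribution with density $w$ relative to $P$.

**Proposition 4.8 (KL and $\chi^2$ misspecification).** On the event of Theorem 4.7, suppose $\mu=1-\operatorname{cov}(\hat\tau)>\alpha$. Then every $w\in\mathcal W_B$ with $\mathbb Ew(X)=1$ satisfies
$$\operatorname{kl}(\mu\|\alpha)\le\mathrm{KL}(Q\|Q_w)+\epsilon$$
and
$$\mu\le\alpha+\sqrt{\alpha\rho}+(\alpha\rho^2/4)^{1/3},\qquad\text{where }\rho=\chi^2(Q\|Q_w)+\epsilon.$$

Conversely, let $B\ge2$ and $\epsilon<\alpha<\mu<1$. Every weakly $(\epsilon,\delta)$-tight procedure has miscoverage at least $\mu$, with probability at least $1-2\delta$, on some instance with $|\mathcal W|\le2$. The class in that instance contains a ratio $w\le B$ with
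$$\chi^2(Q\|Q_w)=\Big(1-\mu+\frac{\mu^{3/2}}{\sqrt{\alpha-\epsilon}}\Big)^2-1.$$

For comparison, suppose we were told $w$ and used the $(1-\alpha)$-quantile of the score under $Q_w$. Its worst case under KL misspecification is $\operatorname{kl}(\mu\|\alpha)=\mathrm{KL}(Q\|Q_w)$, so being told $w$ gains nothing.

Under $\chi^2$ misspecification, Cauchy–Schwarz bounds the undercoverage of that quantile by $\sqrt{\alpha\rho}$. Without being told $w$, the optimal undercoverage for $\epsilon\ll\alpha\ll\rho\ll1$ is $(1+o(1))(\alpha\rho^2/4)^{1/3}$. This is larger by a factor of order $(\rho/\alpha)^{1/6}$.

### 4.5 CWCP vs. Recalibration

The table evaluates the formulas at $\alpha=0.01$ and $B=100$, with $\epsilon\to0$. The last column is a worst case over all instances, yet it exceeds the coverage of CWCP on Example 1.1.

| $\Delta_R$ | Guarantee (1) | CWCP on Example 1.1 | Optimal guarantee |
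|---|---|---|---|
| 0.03 | 0.500 | 0.869 | 0.908 |
| 0.5 | none | 0.495 | 0.757 |
| 2 | none | 0 | 0.602 |

The curve also bears on the choice of $B$. In (1), raising $B$ helps by lowering $\Delta_B$. The term $\sqrt{\Delta_R/B}$ shows a second benefit. Bins at the clipping level are the cheapest place to hide a loss of coverage, and their total source mass is at most $1/B$.

## 5 Conclusion

We determined the undercoverage forced by a misspecified clipped class. A restriction $\Delta_R=O(1)$ is necessary for any nontrivial guarantee for CWCP. After recalibration, the limit is $\Theta(\min(B,1/\alpha))$ for $\alpha\le1/2$, and no tight procedure improves on the resulting curve at any point. Two questions remain.

**The cost of universality.** We did not optimize the polynomial in Theorem 3.3. Both algorithms also assume exact empirical risk minimization, as CLISF does. The optimal statistical and computational cost of Theorem 4.7 is open.

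**The overcoverage curve.** We reduced the overcoverage to $\Delta_B+\sqrt{\Delta_R/2}$, but did not compute its exact worst case at finite $B$.

## Appendix A: Proofs

### A.1 Probabilistic Inequalities

**Lemma A.1 (Uniform convergence).** Let $\mathcal F\subseteq[0,B]^{\mathcal X}$ satisfy Assumption 3.1 with constants $C$ and $\tilde C$. With $N$ source and $n$ target examples, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}|\widehat R(f)-R(f)|\le\frac{2BC+B^2\sqrt{\log(4/\delta)}}{\sqrt N}+\frac{2\tilde C+B\sqrt{\log(4/\delta)}}{\sqrt n}.$$

*Proof.* Apply symmetrization and McDiarmid's inequality to both one-sided deviations of $f^2/2$ under $P_X$ and of $f$ under $Q_X$. For $f^2/2$, use the contraction principle with Lipschitz constant $B$. ∎

The next lemma uses concentration at fixed population quantiles, as in Pournaderi (2026).

**Lemma A.2 (Threshold accuracy).** Fix $\hat v:\mathcal X\to[0,B]$ and take $m=O(B\log(1/\delta)/\epsilon^2)$. With probability at least $1-\delta$, every binning with $\mathbb E|\hat v(X)-v_J|\le\epsilon$ satisfies $G_J(\hat\tau)\le1-\alpha+5\epsilon$. On the same event, it satisfies $G_J(\hat\tau)\ge1-\alpha+\epsilon$ unless $\hat\tau=\infty$.

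*Proof.* Let $\theta=1-\alpha+3\epsilon$. Let $\widehat G(t)$ be the average in (5), and let $G(t)$ be its mean. The function $G$ is continuous and nondecreasing, and $G(-\infty)=0$. Define
$$t_\pm=\sup\{t\in\mathbb R:G(t)\le\theta\pm\epsilon\}.$$
Then $G(t_\pm)\le\theta\pm\epsilon$, with equality when $t_\pm$ is finite.

At both points the summands lie in $[0,B]$ and have variance at most $B(\theta+\epsilon)\le5B$. By Bernstein's inequality, with probability at least $1-\delta$ we have $\widehat G(t_-)<\theta$, and also $\widehat G(t_+)\ge\theta$ if $t_+$ is finite. Hence $t_-\le\hat\tau\le t_+$. The claim follows from $\sup_t|G(t)-G_J(t)|\le\epsilon$. ∎

### A.2 Proof of Theorem 3.2

**Risk of the binning.** By Lemma A.1, with probability at least $1-\delta/2$,
$$\mathbb E\,\ell(\hat w(X),Z)\le\Delta_R+\epsilon^2/36.$$
We have $\hat w(X)\le J\le\hat w(X)+h$, and the term $(B-x)(z-B)^+$ in (2) is nonincreasing in $x$. Therefore $\sqrt{\ell(J,Z)}\le\sqrt{\ell(\hat w(X),Z)}+h$. By (3) and Minkowski's inequality,
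$$\sqrt{r_J}\le\sqrt{\mathbb E\,\ell(J,Z)}\le\sqrt{\Delta_R}+\epsilon/6+h\le\sqrt{\Delta_R}+\epsilon/3.$$

**Estimating the calibrated weight.** Let $p_j$ and $q_j$ be the source and target probabilities of bin $j$. Then $p_jv_j=\min(q_j,Bp_j)$ and $\hat p_j\hat v_j=\min(\hat q_j,B\hat p_j)$. It follows that
$$\sum_jp_j|\hat v_j-v_j|\le\|\hat q-q\|_1+2B\|\hat p-p\|_1.$$
An empirical distribution on $K+1$ points, built from $n$ examples, has expected $\ell_1$ error at most $\sqrt{(K+1)/n}$. By McDiarmid's inequality, the right side is at most $\epsilon$ with probability at least $1-\delta/2$, using $O(B^2(K+\log(1/\delta))/\epsilon^2)$ source examples and $O((K+\log(1/\delta))/\epsilon^2)$ target examples. Since $K=O(B/\epsilon)$, these fit within the stated sample sizes. ∎

### A.3 Proof of Theorem 3.3

**Complexity of one round.** Fix $v$ and $w_0\in\mathcal W_B$, and let
$$T_{ij}(w)=\frac1n\sum_{k=1}^n\sigma_k\Lambda_i(v(X_k))\Lambda_j(w(X_k)).$$
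The Rademacher complexity of $\mathcal F(v)$ is at most $B\sum_{i,j}\mathbb E(\sup_wT_{ij}(w))^+$. Moreover,
$$(\sup_wT_{ij}(w))^+\le\sup_wT_{ij}(w)-T_{ij}(w_0)+|T_{ij}(w_0)|.$$
The function $\Lambda_j$ is $1/h$-Lipschitz and $0\le\Lambda_i\le1$. By contraction, the right side has mean at most $(C_B/h+1)/\sqrt n$ under $P_X$. The same argument applies under $Q_X$.

Thus $\mathcal F(v)$ satisfies Assumption 3.1 with polynomial constants. By Lemma A.1 and a union bound, polynomially many examples ensure that $\sup_{\mathcal F(\hat v)}|\widehat R-R|\le\eta$ in every round, with probability at least $1-\delta$. We work on this event.

**Termination.** Each update lowers $R$ by at least $\eta$. Since $R(0)=0$ and $R\ge-B$, the stopping test succeeds within the allowed rounds. At that point $R(\hat v)\le R(f)+5\eta$ for all $f\in\mathcal F(\hat v)$.

**Calibration.** Fix $w\in\mathcal W_B$ and let $J=([\hat v(X)],[w(X)])$. The function $f(x)=\mathbb E[v_J\mid X=x]$ belongs to $\mathcal F(\hat v)$, and Jensen's inequality gives $\mathbb E\,\ell(f(X),Z)\le r_J$.

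Unbiased rounding raises the expected loss by half its variance, which is at most $h^2/8$. Hence
$$\mathbb E\,\ell([\hat v(X)],Z)\le r_J+5\eta+h^2/8.$$
Since $[\hat v(X)]$ is a function of $J$, inequality (3) yields
$$\mathbb E|\hat v(X)-v_J|\le h+\sqrt{10\eta+h^2/4}\le\epsilon.$$

Finally, choose $w$ with $\mathbb E\,\ell(w(X),Z)\le\Delta_R+h^2/8$. For its binning, (3) gives $r_J\le\mathbb E\,\ell([w(X)],Z)\le\Delta_R+h^2/4$. This implies (4). ∎

### A.4 Proof of Lemma 4.1

We begin with properties of the cost function
$$\Psi(a,c,d,p)=\frac{\gamma(a,c)}{1-p}+\frac{d^2}{2p},\qquad a,c,d\ge0,\quad p\in[0,1].$$
Let $\phi(a,c)=c(a+c)^2/(2a)$. For fixed $c>0$, this function decreases in $a$ up to $a=c$ and increases afterwards. Thus, for $a,c>0$,
$$\gamma(a,c)=\min_{0<a'\le\min(a,c)}\phi(a',c),\qquad 2c^2\le\gamma(a,c)\le\phi(a,c).\tag{7}$$

**Lemma A.3.**

1. $\Psi$ is convex, nonincreasing in $a$, and at least $(c+d)^2/2$.
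2. If $c+d=u\le1-\alpha$ and $Bp+c\le1-\alpha$, then $\Psi(\alpha,c,d,p)\ge\Gamma_{\alpha,B}(u)$.
3. For $\lambda\in(0,1]$, both $\Gamma_{\alpha,B}(\lambda u)$ and $\Gamma_{\lambda\alpha,B}(\lambda u)$ are at most $\lambda\Gamma_{\alpha,B}(u)$.

*Proof.* (1) With $x=c/a$, the Hessian of $\phi$ has diagonal entries $x^3$ and $2+3x$, and determinant $(3x^4+8x^3+6x^2-1)/4$. Hence $\phi$ is convex on $0<a\le c$. By (7), $\gamma$ is a partial minimum of a convex function over a convex set. It is therefore convex, and it is nonincreasing in $a$.

Since $\gamma$ is homogeneous of degree two, $\gamma(a,c)/\pi=\pi\gamma(a/\pi,c/\pi)$. This is the perspective of $\gamma$, so it is jointly convex in $(a,c,\pi)$. The function $d^2/(2p)$ is also convex. Our boundary conventions give the lower semicontinuous extension, which preserves convexity. The lower bound follows from $\gamma\ge c^2/2$ and Cauchy–Schwarz.

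(2) Move $(c,d,p)$ along the segment to $(0,u,1)$. At that endpoint $\Psi=u^2/2$, which by part 1 is at most the starting value. By convexity, $\Psi$ is at most its starting value on the whole segment. The endpoint has $Bp+c>1-\alpha$, so some point on the segment has $Bp+c=1-\alpha$. That point is feasible in (6).

(3) Take a minimizer in (6), and multiply $(c,d,p)$, or $(\alpha,c,d,p)$, by $\lambda$. Since $\Psi(a,0,0,0)=0$, convexity shows that the new cost is at most $\lambda$ times the old one. Now apply part 2. ∎

We now prove Lemma 4.1.

**Overcoverage.** Jensen's inequality gives $\mathbb E[Z_B\mid J]\le v_J$. Hence, using (2),
$$\mathbb E(Z_B-v_J)^+\le\tfrac12\mathbb E|Z_B-v_J|\le\sqrt{r_J/2}.$$
Part 1 follows because $\operatorname{cov}(t)-G_J(t)\le\Delta_B+\mathbb E(Z_B-v_J)^+$.

**Splitting one bin.** Condition on a bin $J=j$, and write $\bar w$ and $v$ for its weights. Let $\beta$ be the conditional probability that $S>t$. Let $z_0$ and $z_1$ be the conditional means of $Z$ on $\{S\le t\}$ and $\{S>t\}$, taken to be $0$ on a null event.

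The nominal and true covered masses of the bin are $g=(1-\beta)v$ and $k=(1-\beta)z_0$. By Jensen's inequality, the conditional risk is at least
$$r=(1-\beta)\ell(v,z_0)+\beta\ell(v,z_1).$$
We construct $(a,c,d,p)$ in the domain of $\Psi$ such that
$$a\le\bar w-g,\qquad c+d\ge g-k,\qquad Bp\le k+d,\qquad\Psi(a,c,d,p)\le r.\tag{8}$$

*Case 1: $g\le k$.* Take all four numbers to be zero.

*Case 2: $g>k$ and $v=B$.* Take $a=c=0$, $p=1-\beta$ and $d=p(B-z_0)$. The two middle conditions hold with equality, and $\Psi=(1-\beta)\ell(B,z_0)\le r$.

*Case 3: $g>k$ and $v=\bar w<B$.* Here $0<\beta<1$ and $z_0<v<z_1$. We split off a clipped bin that absorbs the mass above $B$. Set
$$y=\min(z_1,B),\qquad d=\beta(z_1-y),\qquad p=\frac d{B-z_0}.$$
Since $d\le\beta(z_1-v)=(1-\beta)(v-z_0)$, we have $p<1-\beta$. For the remainder of the bin, set
$$v'=\frac{\beta y+(1-\beta-p)z_0}{1-p},\qquad a=\beta(v'-z_0),\qquad c=\beta(y-v')=(1-\beta-p)(v'-z_0).$$
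Then $z_0<v'<y$. Also $(1-p)v'+pB=v$, so $v'\le v$. The first three conditions in (8) follow:
$$a\le\beta v=\bar w-g,\qquad c+d=\beta(z_1-v')\ge\beta(z_1-v)=g-k,\qquad Bp=d+pz_0\le d+k.$$

For the fourth condition, use $\gamma\le\phi$, and then the fact that the weighted mean $v'$ minimizes squared deviation:
$$\begin{aligned}\frac{\gamma(a,c)}{1-p}&\le\frac{c^2}{2\beta}+\frac{c^2}{2(1-\beta-p)}\\&=\frac\beta2(y-v')^2+\frac{1-\beta-p}2(v'-z_0)^2\\&\le\frac\beta2(y-v)^2+\frac{1-\beta-p}2(v-z_0)^2.\end{aligned}$$
Furthermore,
$$\frac{d^2}{2p}=\frac p2(B-z_0)^2\le\frac p2(v-z_0)^2+d(B-v).$$
Adding these bounds and using (2) gives
$$\Psi(a,c,d,p)\le\frac\beta2(y-v)^2+d(B-v)+\frac{1-\beta}2(v-z_0)^2=r.$$

**Averaging over bins.** Write $\operatorname{cov}(t)=1-\alpha-u$. We may assume $u>0$. Average the tuples in (8) over $J$, and call the result $(a,c,d,p)$. Then $a\le1-G_J(t)\le\alpha$. By (8) and Lemma A.3(1),
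$$\sigma:=c+d\ge u+\epsilon,\qquad Bp\le1-\alpha-u+d,\qquad\sigma^2/2\le\Psi(\alpha,c,d,p)\le r_J.$$

Let $\lambda=u/\sigma$. Then $\lambda c+\lambda d=u$, and
$$B\lambda p\le1-\alpha-u+\lambda d=1-\alpha-\lambda c.$$
Lemma A.3(2) and convexity give $\Gamma_{\alpha,B}(u)\le\Psi(\alpha,\lambda c,\lambda d,\lambda p)\le\lambda r_J$. Since $\sqrt\lambda\le(1+\lambda)/2\le1-\epsilon/(2\sigma)$,
$$\sqrt{\Gamma_{\alpha,B}(u)}\le\sqrt{r_J}-\frac{\epsilon\sqrt{r_J}}{2\sigma}\le\sqrt{r_J}-\frac\epsilon{2\sqrt2}\le\sqrt\rho.$$
Thus $u\le U_{\alpha,B}(\rho)$. ∎

### A.5 Proofs of Theorem 4.2 and Proposition 4.3

**Theorem 4.2.** With probability at least $1-2\delta$, some binning satisfies (4) and the conclusions of Lemma A.2. Lemma 4.1(1) then gives
$$\operatorname{cov}(\hat\tau)\le1-\alpha+5\epsilon+\Delta_B+\sqrt{\Delta_R/2}+\frac{\epsilon}{3\sqrt2}.$$
If $\hat\tau=\infty$, the lower bound is immediate. Otherwise it follows from Lemma 4.1(2) with $\rho=\Delta_R$. ∎

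**Proposition 4.3.** If the objective in (6) is at most $\rho$, then $\gamma(\alpha,c)\le\rho$ and $(u-c)^2\le2\rho/B$. This proves the upper bound on $U_{\alpha,B}$.

Taking $c=0$ in (6) gives $\Gamma_{\alpha,B}(u)\le Bu^2/(2(1-\alpha))$. Lemma A.3(2) with $d=p=0$ gives $\Gamma_{\alpha,B}(u)\le\gamma(\alpha,u)$. Together these prove the lower bound.

The bounds on $c_\alpha$ follow from
$$\max\{2c^2,c^3/(2\alpha)\}\le\gamma(\alpha,c)\le\max\{2c^2,2c^3/\alpha\}.\qquad∎$$

### A.6 Proof of Lemma 4.4

We first show that all structure inside the bins can be hidden. Let $\nu$ be the law of an admissible triple, with $J$ taking values in $\mathcal J$. Put $\mathcal X=\mathcal J\times[0,1)^2$ and $s(x,y)=y$. Let $P_X$ be the law of $(J,T)$, where $T=(T_1,T_2)$ is uniform and independent of $J$.

A *blank source example* is $((J,T),S)$, where $(J,Z,S)\sim\nu$ and $T$ is independent and uniform. A *blank target example* is defined in the same way, with $\nu$ reweighted by $Z$.

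**Lemma A.4 (Hiding).** For every $n$ and $\xi>0$, there is a random covariate shift $(P^\omega,Q^\omega)$ with source marginal $P_X$ such that:

1. for every $\omega$, the triple $(J,w^*(X),Y)$ has law $\nu$ under $P^\omega$;
2. averaged over $\omega$, any $n$ labeled examples drawn from $P^\omega$ and $Q^\omega$ are within total variation $\xi$ of the corresponding independent blank examples.

*Proof.* Choose measurable maps $\psi_j$ that send a uniform variable on $[0,1)$ to the law of $(Z,S)$ given $J=j$. Take an integer $M\ge n^2/\xi$, and let $\omega_0,\dots,\omega_{M-1}$ be independent and uniform on $[0,1)$. Define
$$I=\lfloor MT_1\rfloor,\qquad V=T_2+\omega_I\bmod1,\qquad(w^*(X),Y)=\psi_J(V).$$
For each $\omega$, the variables $J$, $V$ and $T_1$ are independent under $P^\omega$, and $V$ is uniform. This proves part 1.

The ratio depends only on $(J,V)$. Under both $P^\omega$ and $Q^\omega$, therefore, $T_1$ is uniform and independent of $(J,V)$, and the law of $(J,V,T_1)$ does not depend on $\omega$.

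The $n$ sampled indices $I$ are distinct except with probability at most $n^2/M\le\xi$. Condition on all sampled triples $(J,V,T_1)$, with distinct indices. The coordinates $T_2=V-\omega_I\bmod1$ are then independent and uniform, exactly as for blank examples. ∎

We now prove Lemma 4.4. Use the space above with $\mathcal W=\{v_J,f_J\}$. Let $n\ge1$ bound the procedure's total sample size, and fix $\xi<\delta/3$.

**A well-specified twin.** Let $E$ be an independent Bernoulli variable with mean $\xi/n$. Define
$$Z^0=v_J+(\bar w_J-v_J)\frac{nE}{\xi}.$$
Let $S^0=S$ if $E=0$, and let $S^0$ be uniform on $[t-1,t]$ if $E=1$. The triple $(J,Z^0,S^0)$ is admissible, and $\mathbb E[Z^0\mid J]=\bar w_J$.

Since $\min(Z^0,B)=v_J$, every instance that Lemma A.4 produces from this triple is well specified. Its clipping bias is $\Delta^0_B=\mathbb E[\bar w_J-v_J]$. Its coverage at $t$ is
$$\mathbb E\big[v_J\mathbf 1[S^0\le t]\big]+\Delta_B^0\ \ge\ G_J(t)+\Delta_B^0\ \ge\ 1-\alpha+\epsilon+\Delta^0_B.$$
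By tightness, the procedure outputs $\tau<t$ with probability at least $1-\delta$ on each such instance. If $\bar w_J\le B$, then $Z^0\le B$, so weak tightness suffices.

**Comparing the experiments.** For the two triples, blank unlabeled examples have identical laws. Blank labeled source examples differ in total variation by at most $\xi/n$ each.

Applying Lemma A.4 to both triples, the procedure's two input distributions, averaged over $\omega$, differ by at most $3\xi$. For the original triple, some $\omega$ therefore has $\Pr[\tau<t]\ge1-\delta-3\xi>1-2\delta$. ∎

### A.7 Proofs of Theorem 4.5 and Proposition 4.6

We first realize the two bins of Section 4.1.

**Lemma A.5.** Let $u\in[0,1-\alpha]$ and $\rho>\Gamma_{\alpha,B}(u)$. There is an admissible triple with
$$G_J(1)=1-\alpha,\qquad\operatorname{cov}(1)=1-\alpha-u,\qquad r_J\le\rho.$$
If $B>1$, there is also one that satisfies the two equalities and has $\bar w_J\le B$ and $r_J\le(1+\frac\alpha{B-1})\rho$.

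*Proof.* Let $c$ minimize (6), and put $p=p_c$. For $0<a<\alpha$ and $0<\zeta\le(\alpha-a)/B$, let $\pi=1-p-\zeta$. Note that $B\pi\ge B-1+a+c\ge a+c>0$. Consider four atoms:

| | $J=1$, covered | $J=1$, uncovered | $J=2$, covered | $J=2$, uncovered |
|---|---|---|---|---|
| Source mass | $\pi c/(a+c)$ | $\pi a/(a+c)$ | $p$ | $\zeta$ |
| Target mass | $0$ | $a+c$ | $1-\alpha-u$ | $u-c+\alpha-a$ |

Both rows sum to one, and any atom with zero source mass has zero target mass. Let $Z$ be the ratio of target to source mass. Fix any $D>0$. Let $S$ be uniform on $[0,1]$ on covered atoms, and uniform on $(1,1+D]$ on uncovered atoms.

Bin 1 has $\bar w_1=(a+c)/\pi\le B$. Bin 2 has target mass $Bp+\alpha-a\ge B(p+\zeta)$, so $v_2=B$. Hence $G_J(1)=c+Bp=1-\alpha$. The table gives $\operatorname{cov}(1)=1-\alpha-u$.

On the last atom $Z\ge B$, so its loss is zero. On the other atoms, use $\ell(x,z)\le(z-x)^2/2$. This gives
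$$r_J\le\frac{\phi(a,c)}\pi+\frac{(u-c)^2}{2p}.$$
Since $\inf_{0<a<\alpha}\phi(a,c)=\gamma(\alpha,c)$, we can fix $a$ so that the right side is strictly below $\rho$ when $\pi$ is replaced by $1-p$. Taking $\zeta$ small proves the first claim.

For the second claim, take $\zeta=(\alpha-a)/B$, which makes $\bar w_2=B$. Since $1-p\ge(B-1+\alpha)/B$ and $\zeta\le\alpha/B$, we have $(1-p)/\pi\le1+\alpha/(B-1)$. ∎

**Theorem 4.5.** Let $\lambda=1-\epsilon/\alpha$ and $U=U_{\alpha,B}(\rho)$. By Lemma A.3(3),
$$\Gamma_{\lambda\alpha,B}(\lambda U)\le\lambda\rho<\rho.$$
Apply Lemma A.5 at level $\lambda\alpha=\alpha-\epsilon$ with $u=\lambda U$. The resulting triple has $G_J(1)=1-\alpha+\epsilon$ and $\operatorname{cov}(1)=1-\lambda(\alpha+U)$.

Now apply Lemma 4.4 with $t=1$ and $f_J=v_J$. The instance has $|\mathcal W|=1$ and $\Delta_R=r_J\le\rho$. On it, $\operatorname{cov}(\tau)\le\operatorname{cov}(1)$ with probability at least $1-2\delta$. For weakly tight procedures, use the second triple of Lemma A.5. ∎

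**Proposition 4.6.** Take $u=(1-\delta/3)U_{\alpha,B}(\rho)$, so that $\Gamma_{\alpha,B}(u)<\rho$ by Lemma A.3(3). Use the second triple of Lemma A.5 with $D=3L/\delta$, and let $\mathcal W=\{v_J\}$. Apply Lemma A.4 with $\xi=\delta/3$ to the training data together with one labeled target test point.

Blank training data have exactly the law of an instance with $w^*=\bar w_J=v_J$, in which $Y$ depends on $X$ only through $J$. In that instance, the threshold set with coverage $1-\alpha+\epsilon$ is $[0,1+D\epsilon/\alpha]$. Thus $\operatorname{size}(\widehat C)\le L(1+D\epsilon/\alpha)$ with probability at least $1-\delta$.

A blank test point has the target covariate marginal of that instance. Its label is at most $1$ with probability $1-\alpha-u$. Given $X$ and $Y>1$, its label is uniform on an interval of length $D$. The probability that it lies in $\widehat C(X)$ is therefore at most
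$$1-\alpha-u+\mathbb E\min\{1,\operatorname{size}(\widehat C)/D\}\ \le\ 1-\alpha-u+\delta+\delta/3+L\epsilon/\alpha.$$
Add the total variation error $\delta/3$, and use $u\ge U_{\alpha,B}(\rho)-\delta/3$. The claimed bound then holds on average over $\omega$, and hence for some $\omega$. ∎

### A.8 Proofs of Theorem 4.7 and Proposition 4.8

Work on the events of Theorem 3.3 and Lemma A.2, and treat $\hat v$ and $\hat\tau$ as fixed. For $w\in\mathcal W_B$, let $J=([\hat v(X)],[w(X)])$. Then either $\hat\tau=\infty$ or $G_J(\hat\tau)\ge1-\alpha+\epsilon$.

**Theorem 4.7.** Fix an $\epsilon$-attainable $\Phi$ and a procedure that attains it. Let $f_J=[w(X)]$ and $\varphi=\Phi(\operatorname{Law}(f_J,Z))$. Lemma A.4 realizes this law in an instance with class $\{f_J\}$, so attainability gives $\varphi\le1$. This settles the case $\hat\tau=\infty$.

Otherwise, apply Lemma 4.4 to $(J,Z,S)$ with $t=\hat\tau$. The new instance has the same coverage function as the original one, because it has the same law of $(Z,S)$. On it, the procedure outputs $\tau<\hat\tau$ with probability greater than $1/2$. It also satisfies $\operatorname{cov}(\tau)\ge\varphi$ with probability at least $1/2$. These two events intersect, so $\operatorname{cov}(\hat\tau)\ge\varphi$. ∎

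**Proposition 4.8, upper bounds.** Since $\mu>0$, the threshold $\hat\tau$ is finite. We may assume that the divergence in question is finite. Put $b_J=[w(X)]+h$. This variable is positive, is at least $w(X)$, and has mean $1+h$.

Let $\beta_j=P(S>\hat\tau\mid J=j)$ and $a_j=\beta_j\bar w_j$. Then $\mathbb Ea_J\le1-G_J(\hat\tau)\le\alpha$.

For KL, the inequality $\log x\le x-1$ gives
$$\mathbb E\Big[Z\log\frac Z{\bar w_J}\Big]=\mathbb E\Big[Z\log\frac Z{b_J}\Big]+\mathbb E\Big[\bar w_J\log\frac{b_J}{\bar w_J}\Big]\le\mathrm{KL}(Q\|Q_w)+h.$$
By data processing, the left side is at least $\operatorname{kl}(\mu\|\mathbb Ea_J)\ge\operatorname{kl}(\mu\|\alpha)$.

For $\chi^2$, let $e_j=\mathbb E[(Z-b_j)^2/b_j\mid J=j]$. Then $\mathbb Ee_J=\mathbb E[Z^2/b_J]-1+h\le\rho$. Let $\sigma_j^2=\operatorname{Var}(Z\mid J=j)$. The AM–GM inequality gives
$$e_j\ge2\sqrt{\bar w_j^2+\sigma_j^2}-2\bar w_j,\qquad\text{so}\qquad\sigma_j^2\le\bar w_je_j+e_j^2/4.$$

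Let $u_j=\operatorname{Cov}(Z,\mathbf 1[S>\hat\tau]\mid J=j)$. We have $u_j^2\le\beta_j\sigma_j^2$ and $u_j\le\bar w_j$. If $u_j>0$, these inequalities give
$$u_j^3\le a_je_ju_j+a_je_j^2/4.$$
In every case, it follows that $u_j\le\sqrt{a_je_j}+(a_je_j^2/4)^{1/3}$. Since $\mu=\mathbb Ea_J+\mathbb Eu_J$, Hölder's inequality gives the claimed bound.

**Proposition 4.8, lower bound.** Let $\beta=(\alpha-\epsilon)/\mu$, and take two bins of source mass $1/2$.

- In bin 1, a fraction $\beta$ has $Z=2\mu/\beta$ and $S$ uniform on $(1,2]$. The rest has $Z=0$ and $S$ uniform on $[0,1]$.
- In bin 2, $Z=2(1-\mu)$ and $S$ is uniform on $[0,1]$.

This triple is admissible. It has $\bar w_J\le2\le B$, $G_J(1)=1-\alpha+\epsilon$ and $\operatorname{cov}(1)=1-\mu$.

Put $x_1=\mu/\sqrt\beta$, $x_2=1-\mu$ and $f_j=2x_j/(x_1+x_2)$. Then $f_J\le2$, $\mathbb Ef_J=1$ and
$$\chi^2(Q\|Q_{f})=\mathbb E[Z^2/f_J]-1=(x_1+x_2)^2-1.$$
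Lemma 4.4 with $t=1$ gives the required instance. ∎
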